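\documentclass[a4paper,UKenglish,cleveref,autoref]{lipics-v2021}
\title{An Iterated-Logarithm Gap for Probabilistic Interference}
\author{Claude}{}{}{}{}
\date{Autonomous unpublished manuscript}
\authorrunning{Claude}
\Copyright{Claude}
\ccsdesc{Theory of computation~Logic and verification}
\keywords{probabilistic non-interference, information flow, disintegration, decidability}
\hideLIPIcs
\nolinenumbers

\def\NN{\mathbb{N}}
\def\RR{\mathbb{R}}
\def\PP{\mathbb{P}}
\def\EE{\mathbb{E}}
\def\HH{\mathbb{H}}
\def\II{\mathbb{I}}
\def\KK{\mathcal{K}}
\DeclareMathOperator{\flow}{flow}
\DeclareMathOperator{\Flow}{Flow}

\begin{document}
\maketitle

\begin{abstract}
Probabilistic non-interference demands that the secret history of a system never helps to predict its next public output. We study by how much it can fail. We consider finite probabilistic systems with hidden state, driven by a low agent and by a high agent who also observes the low channel. The measure is Gray's cumulative Shannon information flow over $n$ steps, maximized over both agents. We prove a gap theorem: the flow is either $\Theta(n)$ or $O(n/\log^{(k)} n)$, where $\log^{(k)}$ is the $k$-fold logarithm and $k$ depends on the system. The second case holds exactly when each of finitely many Markov chains derived from the system satisfies the non-interference formula of Disintegration Temporal Logic from some initial distribution. The gap is optimal, since for every $k\ge1$ a system with $2k+2$ states has flow $\Theta(n/\log^{(k)} n)$.

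For systems with rational probabilities, we then classify the problem ``is the flow $O(f)$?'' for every positive function $f$. Leaving aside bounds that force zero flow and bounds that always hold, the problem is 2-EXPTIME-complete if $n/\log^{(k)} n=O(f)$ for all $k$, and undecidable otherwise. Thus the bound $n/\log^* n$ can be verified, while the bounds $1$, $\log n$, $\sqrt n$ and $n/\log\log n$ cannot.
\end{abstract}

\section{Introduction}

Information-flow policies restrict what the public part of an execution reveals about its secret part. For reactive probabilistic systems, the classical policy is Gray's \emph{probabilistic non-interference}~\cite{Gray}. Carelli and Finkbeiner~\cite{CF} recently expressed it in Disintegration Temporal Logic (DTL) and showed how to check it on Markov chains in polynomial time. Let $h$ and $z$ be the high-security input and output, and let $l$ and $o$ be the low-security input and output. With the high output included, their formula reads
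\begin{equation}\label{eq:pni}
\PP\Bigl(\Box\bigl(\PP(\bigcirc o\mid[h,z,l,o])=\PP(\bigcirc o\mid[l,o])\bigr)\Bigr)=1 .
\end{equation}

Formula~\eqref{eq:pni} is an exact identity. It rejects a system that reveals a fraction of a bit during start-up just as it rejects one that reveals a bit in every step. Gray also introduced a quantity that tells such systems apart. Take the expected Kullback--Leibler divergence between the two sides of~\eqref{eq:pni}, sum it over $n$ steps, and maximize over the agents who supply the inputs. We call the result $\Flow_M(n)$. Its linear growth rate is Gray's covert-channel capacity, which non-interference forces to be zero. Many requirements lie between zero flow and linear flow: the flow could be bounded, logarithmic, or merely sublinear. How close to linear can a sublinear flow be, and which of these requirements can be verified?

Consider a link from the high agent to the low agent that has to be charged before each use. After $r$ steps of charging it is ready with probability $1-2^{-r}$, and using it when it is not ready breaks it. To keep the link working for $n$ steps, the sender must charge it for about $\log n$ steps per bit, so the flow has order $n/\log n$. Now add a repair tool that is fragile in the same way. The link only has to survive the roughly $\log n$ steps between two repairs, and the flow rises to $n/\log\log n$. A tool that repairs the tool adds a third logarithm, and so on. All these systems have capacity zero.

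Our main theorem says that these examples exhaust the possible distances from linear growth. For every finite system in which the high agent observes the low channel,
\[
\Flow_M(n)=\Theta(n)\qquad\text{or}\qquad \Flow_M(n)=O\bigl(n/\log^{(k)}n\bigr)\ \text{ for some }k .
\]
The theorem also gives a converse to Gray's result. We associate with $M$ finitely many irreducible Markov chains, its \emph{cores}, which describe what the two agents can keep doing forever. The capacity is zero if and only if every core satisfies~\eqref{eq:pni} exactly, from a suitable initial distribution.

The gap is also the boundary of decidability. For systems with rational probabilities, every bound $O(f)$ inside the gap is 2-EXPTIME-complete to check. Every other bound is undecidable, unless it always holds or collapses to non-interference itself.

The proof has two main ingredients. The first is disintegration with respect to the infinite past of a stationary execution, which turns a vanishing rate of flow into an exact instance of~\eqref{eq:pni}. The second is an induction on what the agents can know. We cut an execution into windows of logarithmic length and reveal the state at the start of each window. In almost all windows, the agents either stay in a core or are restricted to strictly fewer states of knowledge. Each round of this induction costs one logarithm.

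We proceed in the following order:
\begin{itemize}
\item Section~2 fixes the model.
\item Section~3 defines the flow and states the results.
\item Section~4 constructs systems with sublinear flow, proves undecidability, and discusses related work.
\item Sections~5 and~6 introduce cores, prove the gap theorem, and determine the complexity.
\item Section~7 summarizes the results and lists open questions.
\end{itemize}

\section{Preliminaries}

We first fix notation, then describe systems and the agents that interact with them, and finally recall probabilistic automata.

\subsection{Notations}

For a finite set $X$, we write $\mathcal P(X)$ for the distributions on $X$, and $X^{<n}$ and $X^{\le n}$ for the words of length less than $n$ and at most $n$. For a sequence $(x_t)$, we write $x_{<t}$ and $x_{\le t}$ for the corresponding prefixes. Logarithms have base $2$. We put $\log^{(0)}n=n$ and $\log^{(k+1)}n=\max\{1,\log(\log^{(k)}n)\}$. Bounds written with $O$, $\Omega$ and $\Theta$ hold for all large $n$, with constants that may depend on the system.

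Entropy and mutual information are denoted by $\HH$ and $\II$, and we use their standard properties~\cite{CT}. Conditioning on an infinite sequence is understood through disintegration, as in~\cite[Section~2]{CF} and~\cite{Kallenberg}.

\subsection{Modeling the system}

\begin{definition}
A \emph{system} is a tuple $M=(S,s_{\mathrm{in}},H,L,Z,O,\delta)$. The nonempty finite sets $S,H,L,Z,O$ contain the states, high inputs, low inputs, high outputs and low outputs. The initial state is $s_{\mathrm{in}}\in S$, and $\delta\colon S\times H\times L\to\mathcal P(S\times Z\times O)$ is the transition function. The system is \emph{rational} if all its probabilities are rational.
\end{definition}

In step $t$, the agents High and Low supply $h_t$ and $l_t$, and $(s_{t+1},z_t,o_t)$ is drawn from $\delta(s_t,h_t,l_t)$. Neither agent sees the state. We delete unreachable states, and we fix a lower bound $\lambda\in(0,\frac12]$ on the positive transition probabilities. Algorithms receive $\delta$ as an explicit table of fractions in binary.

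The \emph{low history} and the \emph{full history} at step $t$ are
\[
G_t=(l_{\le t},o_{<t}),\qquad F_t=(G_t,h_{\le t},z_{<t}).
\]

\begin{definition}
An \emph{attack} of length $n$ from a state $s$ is a triple $A=(s,\tau,\rho)$, where $\tau\colon O^{<n}\to L$ is a strategy of Low and $\rho$ is a distribution over strategies $\sigma\colon(Z\times O)^{<n}\to H$ of High. A run of $A$ draws $\sigma$ from $\rho$, starts in $s_0=s$, and uses the inputs $l_t=\tau(o_{<t})$ and $h_t=\sigma((z,o)_{<t})$.
\end{definition}

Thus High observes the low outputs as well as its own. All results of the paper assume this. The choice of $\sigma$ represents both a secret of High and its coin tosses.

For $\alpha\in\mathcal P(S)$ and a given sequence of inputs and outputs, put
\[
W_\alpha(t)=\sum_{s_0,\dots,s_t}\alpha(s_0)\prod_{i<t}\delta(s_i,h_i,l_i)(s_{i+1},z_i,o_i),
\qquad
P_\alpha(z_t,o_t\mid F_t)=\frac{W_\alpha(t+1)}{W_\alpha(t)} .
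\]
Let $P_\alpha(o_t\mid F_t)$ be the marginal. We write $s$ for the point mass at $s$.

\begin{note}\label{note:filter}
Suppose that $s_0$ has law $\alpha$ and that the inputs are computed from earlier outputs and an independent random seed. Given the seed, the first $t$ outputs have probability $W_\alpha(t)$. Hence $P_\alpha(\cdot\mid F_t)$ is the law of $(z_t,o_t)$ given $F_t$ and the seed. It is therefore also the law given $F_t$ together with any function of $F_t$ and the seed. In particular, it does not depend on the strategies.
\end{note}

\subsection{Automata}

A \emph{probabilistic finite automaton} (PFA) has finitely many states, one initial state, a set of accepting states, and a rational stochastic matrix for each letter. It is undecidable whether a given PFA accepts some word with probability greater than $\frac12$~\cite{Paz,GO}.

For an integer $c\ge1$, we call a PFA \emph{$c$-fast} if there are words $w_r$, $r\ge 1$, of length $O(r^c)$ such that $w_r$ is rejected with probability at most $2^{-r}$.

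\section{Information Flow}

\subsection{Definition}

The following quantity is due to Gray~\cite{Gray}, up to the indexing of time steps.

\begin{definition}
The \emph{flow} of an attack $A$ of length $n$ is
\[
\flow(A)=\sum_{t<n}\II(F_t;o_t\mid G_t)=\sum_{t<n}\bigl(\HH(o_t\mid G_t)-\HH(o_t\mid F_t)\bigr).
\]
The supremum over all attacks of length $n$ from $s_{\mathrm{in}}$ is denoted by $\Flow_M(n)$.
\end{definition}

Each summand is the expected divergence between the two sides of~\eqref{eq:pni} and lies in $[0,\log|O|]$. Hence $\Flow_M$ is nondecreasing and $O(n)$.

\begin{note}\label{note:low}
Low gains nothing by randomizing. Suppose that $\tau$ is drawn independently at random, and that High may react to the low inputs. The probability of a history depends on $\tau$ only through whether $\tau$ is consistent with its low part. So $\tau$ is independent of $(F_t,o_t)$ given $G_t$, and conditioning on $\tau$ changes neither entropy above. The sum is therefore an average over deterministic strategies $\tau$.
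\end{note}

The flow bounds what Low learns about the secret of High. By \Cref{note:filter}, we have $\HH(o_t\mid F_t)=\HH(o_t\mid F_t,\sigma)\le\HH(o_t\mid o_{<t},\sigma)$, with equality if $|Z|=1$. The chain rule gives
\begin{equation}\label{eq:message}
\II(\sigma;o_{<n})\le\flow(A),\qquad\text{with equality if }|Z|=1 .
\end{equation}

\subsection{Restarting an attack}

We will cut attacks into shorter ones. Let $A=(s,\tau,\rho)$ have length $n$ and let $b+m\le n$. The \emph{situation} at time $b$ is $\xi=(\sigma,(z,o)_{<b},s_b)$. Let $J$ be a function of $\xi$ that determines $s_b$. For each possible value $(u,j)$ of $(o_{<b},J)$, the \emph{residual attack} $A_{u,j}$ has length $m$ and starts in the state determined by $j$. Its low strategy is $u'\mapsto\tau(uu')$. Its high strategy is $w'\mapsto\sigma((z,o)_{<b}\,w')$, distributed conditionally on $(u,j)$.

\begin{lemma}\label{lem:restart}
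In this setting,
\[
\Bigl|\sum_{b\le t<b+m}\II(F_t;o_t\mid G_t)-\EE\,\flow(A_{o_{<b},J})\Bigr|\le\HH(J).
\]
\end{lemma}

\begin{proof}
All sums range over $b\le t<b+m$. Since $G_{t+1}$ determines $(G_t,o_t)$, the chain rule yields
\begin{equation}\label{eq:reveal}
0\le\sum_t\bigl(\HH(o_t\mid G_t)-\HH(o_t\mid G_t,J)\bigr)=\sum_t\II(J;o_t\mid G_t)\le\HH(J).
\end{equation}
The same holds with $F_t$ in place of $G_t$. It therefore suffices to show that
\[
\sum_t\bigl(\HH(o_t\mid G_t,J)-\HH(o_t\mid F_t,J)\bigr)=\EE\,\flow(A_{o_{<b},J}).
\]
Given $(u,j)$, the run from time $b$ on is a run of $A_{u,j}$. Let $G'_t$ and $F'_t$ be the parts of the histories from time $b$ on. The variables $(G_t,J)$ and $(o_{<b},J,G'_t)$ determine each other, so the first entropies agree. The law of $o_t$ given $(\xi,F'_t)$ is $P_{s_b}(\cdot\mid F'_t)$, which is a function of $(J,F'_t)$. It is thus also the law of $o_t$ given $(F_t,J)$, and given $(o_{<b},J,F'_t)$. So the second entropies agree as well.
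\end{proof}

\subsection{Main results}

Cores are defined in \Cref{sec:cores}. A system has finitely many of them, and each carries a finite irreducible Markov chain. A core is \emph{silent} if this chain satisfies~\eqref{eq:pni} from some initial distribution.

\begin{theorem}[gap]\label{thm:gap}
Let $M$ be a system with state set $S$. If all cores of $M$ are silent, then $\Flow_M(n)=O(n/\log^{(k)}n)$ for $k=2^{2^{|S|}}$. Otherwise, $\Flow_M(n)=\Theta(n)$.
\end{theorem}

\begin{theorem}[optimality]\label{thm:tight}
For every $k\ge1$, there is a rational system $M$ with $2k+2$ states, $|L|=|Z|=1$ and $|O|=2$ such that $\Flow_M(n)=\Theta(n/\log^{(k)}n)$.
\end{theorem}

\begin{theorem}[classification]\label{thm:class}
Fix any function $f\colon\NN\to(0,\infty)$. The problem of deciding whether a given rational system $M$ satisfies $\Flow_M=O(f)$ is
\begin{enumerate}
\item in $\mathrm{PTIME}$, if $\liminf f=0$;
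\item undecidable, even for $|L|=|Z|=1$ and $|O|=2$, if $\liminf f>0$ and $n/\log^{(k)}n$ is not $O(f)$ for some $k\ge1$;
\item $2\text{-}\mathrm{EXPTIME}$-complete, if $n/\log^{(k)}n=O(f)$ for every $k\ge1$ but $n$ is not $O(f)$;
\item trivial, if $n=O(f)$.
\end{enumerate}
\end{theorem}

The four cases cover all $f$. The first is probabilistic non-interference and is due to~\cite{CF}.

\section{Systems with Sublinear Flow}

\subsection{Nested repairs}

We formalize the example from the introduction, with an arbitrary PFA $\mathcal B$ as the charging mechanism. Let $k\ge1$. The system $M_k(\mathcal B)$ has $|L|=|Z|=1$ and $O=\{0,1\}$. Its states are pairs $(q,d)$ of a state $q$ of $\mathcal B$ and a \emph{damage} $d\in\{0,\dots,k\}$. It starts in the initial state of $\mathcal B$ with $d=0$. The high inputs are the letters of $\mathcal B$ and the following \emph{commands}: $\mathsf{send}_0$ and $\mathsf{send}_1$ of level $0$, and $\mathsf{fix}_j$ of level $j$ for $1\le j<k$.
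\begin{itemize}
\item A letter updates $q$ as in $\mathcal B$.
\item A command \emph{passes} if $q$ is accepting and \emph{fails} otherwise. In both cases it resets $q$.
\item A command of level $j$ is \emph{active} if $d\le j$. An active command sets $d$ to $0$ if it passes and to $j+1$ if it fails. Nothing else changes $d$.
\item An active passing $\mathsf{send}_b$ outputs $b$. Every other step outputs an independent fair coin.
\end{itemize}

\begin{lemma}\label{lem:repair}
Let $M=M_k(\mathcal B)$.
\begin{enumerate}
\item If $\mathcal B$ accepts every word with probability at most $\frac12$, then $\Flow_M(n)\le k2^k$.
\item If $\mathcal B$ rejects every word $w$ with probability at least $2^{-|w|}$, then $\Flow_M(n)=O(n/\log^{(k)}n)$.
\item If $\mathcal B$ is $c$-fast, then $\Flow_M(n)=\Omega\bigl(n/(\log^{(k)}n)^c\bigr)$.
\end{enumerate}
\end{lemma}

\begin{proof}
We have $\HH(o_t\mid G_t)\le1$ and $\HH(o_t\mid F_t)\ge\HH(o_t\mid F_t,s_t)$. So the flow is at most the expected number of active sends. To bound this number, fix $\sigma$ and fix all output coins in advance. The run up to a command then determines the next command, its time, whether it is active, and the word $w$ read in between. Given this past, the command fails with the probability that $\mathcal B$ rejects $w$.

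\textbf{Part 1.} Each active failure increases $d$, and no command is active once $d=k$. Divide the active commands into consecutive groups of $k$. With conditional probability at least $2^{-k}$, no command of a group passes, and then the group is the last one. The expected number of active commands is thus at most $k2^k$.

\textbf{Part 2.} Let $a_j$ be the expected number of active commands of level $j$ within $n$ steps. Between two active failures of level $j$ there is an active command of a higher level. For any $T>0$, at most $n/T$ commands follow a word of length at least $T$, and every other command fails with conditional probability at least $2^{-T}$. Hence
\[
a_j\le \frac nT+2^T\Bigl(1+\sum_{i>j}a_i\Bigr).
\]
We show $a_j=O(n/\log^{(k-j)}n)$ by downward induction on $j$. The bracket is $O(n/\log^{(k-j-1)}n)$, which also holds for $j=k-1$. The choice $T=\frac12\log^{(k-j)}n$ gives the claim.

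\textbf{Part 3.} Let $n$ be large. Let $r_0$ be the result of applying $x\mapsto3c\log x$ to $n$ exactly $k$ times and rounding up, so that $r_0=\Theta(\log^{(k)}n)$. For $1\le j\le k$, put
\[
N_j=\lfloor2^{r_{j-1}/2}\rfloor,\qquad r_j=\lfloor N_j^{1/c}\rfloor .
\]
Then $r_j\ge2^{r_{j-1}/(3c)}$, and therefore $N_k\ge r_k\ge n$.

A $0$-block is $w_{r_0}\mathsf{send}_b$ for a fresh uniform bit $b$. For $1\le j<k$, a $j$-block consists of $N_j$ many $(j-1)$-blocks followed by $w_{r_j}\mathsf{fix}_j$. A $k$-block consists of $N_k$ many $(k-1)$-blocks. High supplies the first $n$ symbols of a $k$-block.

Let $D$ be the number of sends among them. The suffix $w_{r_j}\mathsf{fix}_j$ of a $j$-block has length $O(N_j)$, and at least $N_j$ sends precede it in its block. Hence $n=O((D+1)r_0^c)$, that is, $D=\Omega(n/r_0^c)$.

Suppose that a $(j+1)$-block starts with $d=0$ and that all its commands of level $j$ pass. Commands of lower levels keep $d\le j$. So each command of level $j$ is active, and each of the $j$-blocks starts with $d=0$. Applying this to the blocks that enclose a given send, from the outermost inwards, we see that its bit is output correctly except with probability at most
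\[
\sum_{j<k}N_{j+1}2^{-r_j}\le\sum_{j<k}2^{-r_j/2}\le\tfrac14 .
\]
The bits are independent, so Fano's inequality gives $\II(\sigma;o_{<n})\ge D/6$. The claim follows from~\eqref{eq:message}.
\end{proof}

\begin{proof}[Proof of \Cref{thm:tight}]
Let $\mathcal B$ have one letter and two states. The initial state is rejecting. With probability $\frac12$ it moves to the other state, which is accepting and absorbing. The word of length $r$ is rejected with probability exactly $2^{-r}$, so parts 2 and 3 of \Cref{lem:repair} apply, with $c=1$.
\end{proof}

\subsection{Undecidability}

We use an amplification of Gimbert and Oualhadj~\cite{GO}. One application makes the error polynomially small in the length of the word, which is too weak for nested repairs. Two applications suffice.

\begin{lemma}\label{lem:amplify}
From a PFA $\mathcal A$ one can compute a PFA $\mathcal B$ with the following property. If $\mathcal A$ accepts every word with probability at most $\frac12$, then so does $\mathcal B$. Otherwise, $\mathcal B$ is $c$-fast for some $c$.
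\end{lemma}

\begin{proof}
\textbf{Construction.} The PFA $\mathcal A^+$ has two fresh letters $\#$ and $\$$, and restarts $\mathcal A$ after each of them. Each $\#$ completes a \emph{trial}, which succeeds if $\mathcal A$ is in an accepting state. Each $\$$ completes a \emph{round}. The empty word is rejected. On the first letter, a fair coin also selects one of two modes. In the first mode, $\mathcal A^+$ accepts iff in some completed round all trials succeeded. In the second mode, it rejects iff in some completed round no trial succeeded.

Let $x_{ij}$ be the success probability of trial $j$ of round $i$. A nonempty word is rejected with probability
\[
\frac12\prod_i\Bigl(1-\prod_jx_{ij}\Bigr)+\frac12\Bigl(1-\prod_i\Bigl(1-\prod_j(1-x_{ij})\Bigr)\Bigr).
\]
This is at least $\frac12$ if all $x_{ij}\le\frac12$. So $\mathcal B=(\mathcal A^+)^+$ satisfies the first claim.

\textbf{Speed.} If $w$ is accepted with probability $x$, then the amplified automaton rejects $((w\#)^j\$)^N$ with probability at most
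\[
\tfrac12\exp(-Nx^j)+\tfrac12N(1-x)^j .
\]
For fixed $x>\frac12$ and $N=\lceil jx^{-j}\rceil$, this is $2^{-\Omega(j)}$ and the word has length $2^{O(j)}$. Thus, for every $r\ge4$, some word of length $r^{O(1)}$ is accepted by $\mathcal A^+$ with probability at least $1-1/r$. Apply the bound again to this word, with $j=r$ and $N=4r$. Since $(1-1/r)^r\ge\frac14$, we obtain a word of length $r^{O(1)}$ that $\mathcal B$ rejects with probability at most $\frac12\exp(-r)+2r^{1-r}\le2^{-r}$.
\end{proof}

\begin{corollary}\label{cor:undec}
Fix $k\ge1$. Among rational systems with $|L|=|Z|=1$ and $|O|=2$, no algorithm separates those with bounded flow from those with flow $\Omega(n/\log^{(k)}n)$.
\end{corollary}

\begin{proof}
Given $\mathcal A$, take $\mathcal B$ from \Cref{lem:amplify} and consider $M_{k+1}(\mathcal B)$. If $\mathcal A$ accepts no word with probability above $\frac12$, the flow is bounded by \Cref{lem:repair}. Otherwise it is $\Omega(n/(\log^{(k+1)}n)^c)$ for some $c$, and hence $\Omega(n/\log^{(k)}n)$.
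\end{proof}

\subsection{Related work}

Carelli and Finkbeiner~\cite{CF} decide~\eqref{eq:pni} for a given Markov chain and initial distribution, building on Tzeng's equivalence test~\cite{Tzeng}. Our algorithm reuses their tensor-product computation, with the initial distribution as an unknown.

Alvim, Andr\'es and Palamidessi~\cite{AAP} model leakage in interactive systems by channels with memory and feedback. Biondi et al.~\cite{Biondi} study the leakage of non-terminating processes modeled as Markov chains.

The closest result on orders of growth is due to Mestel~\cite{Mestel}. He shows that the min-entropy leakage of a \emph{deterministic} transducer is either at most logarithmic or linear, and decides between the two cases in polynomial time. \Cref{thm:tight} shows that Shannon flow in probabilistic systems obeys no such dichotomy. Mestel's open problem on probabilistic systems concerns min-entropy, which we do not treat.

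Elkouss and P\'erez-Garc\'ia~\cite{EP} prove that the capacity of finite-state channels cannot be approximated by an algorithm. This concerns the coefficient of $n$ rather than the order of growth. From them we take the idea of letting an amplified PFA choose between copying a bit and emitting noise. Surviving by waiting long enough between risky steps is familiar from probabilistic B\"uchi automata~\cite{BG}.

Cores are relatives of the end components of Markov decision processes~\cite{deAlfaro}. End components of belief supports have recently been used for special classes of partially observable decision processes~\cite{ACL,FGKPV}. Nested sets of states, and the use of hidden checks to verify a large computation, go back to Peterson and Reif's work on games with hierarchical information~\cite{PR}.

\section{Cores}\label{sec:cores}

Agents who want to use a channel forever must avoid irreversible transitions with certainty. To do so, High keeps track of a set $B$ of possible states. Low does not know $B$ and keeps track of a family $X$ of possible sets. Both may forget information by enlarging their sets. A core describes a way of updating $X$ and $B$ in which every step can be undone.

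\subsection{Knowledge}

Fix a system $M$. For $B\subseteq S$, let
\[
B\cdot(h,l,z,o)=\{s'\mid\delta(s,h,l)(s',z,o)>0\text{ for some }s\in B\}.
\]

\begin{definition}
A \emph{view} is a nonempty family $X\subseteq2^S$ that is closed under subsets. A \emph{move} is a tuple $e=(X,l,(X_o)_{o\in O})$ of a source view, a low input and target views, such that every $B\in X$ has a \emph{safe} input. Here $h\in H$ is safe for $B$ if $B\cdot(h,l,z,o)\in X_o$ for all $z$ and $o$.

A \emph{region} $\KK$ is a nonempty set of views that is closed under subviews. A move is \emph{in $\KK$} if its source and targets belong to $\KK$.
\end{definition}

A move remains a move if its source is made smaller or its targets are made larger.

A \emph{configuration} is a triple $(X,B,s)$ with $s\in B\in X$. The graph $\Gamma(\KK)$ has as vertices the configurations with $X\in\KK$. It has an edge from $(X,B,s)$ to $(X',B',s')$ if there are a move $(X,l,(X_o)_o)$ in $\KK$, an input $h$ that is safe for $B$, and outputs $z,o$ with
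\[
\delta(s,h,l)(s',z,o)>0,\qquad X'=X_o,\qquad B\cdot(h,l,z,o)\subseteq B' .
\]
A \emph{component} of $\Gamma(\KK)$ is a strongly connected component that contains an edge. For a component $C$ and $X\in\KK$, define
\begin{align*}
X^C&=\bigl\{D\subseteq S\mid\text{there is }B\in X\text{ such that }(X,B,s)\in C\text{ for all }s\in D\bigr\},\\
\KK^C&=\bigl\{Y\mid Y\text{ is a view and }Y\subseteq X^C\text{ for some }X\in\KK\bigr\}.
\end{align*}
Then $X^C\subseteq X$ is a view and $\KK^C\subseteq\KK$ is a region. Intuitively, $\KK^C$ contains the views that remain once the agents are told that the run lies in $C$.

\begin{definition}
A \emph{core} is a pair $(\KK,C)$, where $\KK$ is a region, $C$ is a component of $\Gamma(\KK)$, and $\KK^C=\KK$.
\end{definition}

Call a vertex $(X,B,s)$ of $\Gamma(\KK)$ \emph{maximal} if $X$ is maximal in $\KK$ and $B$ is maximal in $X$, both under inclusion.

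\begin{lemma}\label{lem:core}
Let $(\KK,C)$ be a core. Then $C$ contains all maximal vertices, every view of $\KK$ is the source of a move in $\KK$, and no edge of $\Gamma(\KK)$ leaves $C$.
\end{lemma}

\begin{proof}
Let $(X,B,s)$ be maximal. We have $X\subseteq Y^C\subseteq Y$ for some $Y\in\KK$, so $X=Y=X^C$. Hence there is $B'\in X$ with $(X,B',s')\in C$ for all $s'\in B$. This implies $B\subseteq B'$, so $B=B'$ and $(X,B,s)\in C$.

The view $\{\emptyset\}$ has a move to itself. Any other $X\in\KK$ is contained in $Y^C$ for a view $Y$ that occurs in $C$. Every vertex of $C$ has an outgoing edge, so $Y$ has a move in $\KK$, and hence so does $X$.

Finally, take any vertex and a move from its view. Enlarge the targets to maximal views, choose a safe input and a possible transition, and choose $B'$ maximal. This gives an edge to a maximal vertex. Thus every vertex can reach $C$, and so no edge leaves $C$.
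\end{proof}

\subsection{Silent cores}

The \emph{chain} of a core $(\KK,C)$ makes the following step from a configuration $V_t=(X_t,B_t,s_t)\in C$:
\begin{enumerate}
\item Low draws uniformly a move $e_t$ in $\KK$ with source $X_t$. Let $l_t$ be its low input.
\item High draws uniformly an input $h_t$ that is safe for $B_t$.
\item The system draws $(s_{t+1},z_t,o_t)$. The view $X_{t+1}$ is the target of $e_t$ for $o_t$.
\item High draws uniformly a set $B_{t+1}\in X_{t+1}$ that contains $B_t\cdot(h_t,l_t,z_t,o_t)$.
\end{enumerate}
By \Cref{lem:core}, $(V_t)$ is a well-defined irreducible Markov chain on $C$. Its low and full histories are
\[
\widehat G_t=(e_{\le t},o_{<t}),\qquad\widehat F_t=(\widehat G_t,B_{\le t},h_{\le t},z_{<t}).
\]

\begin{definition}
A distribution $\alpha\in\mathcal P(C)$ is a \emph{witness} if, in the chain started from $\alpha$, for every $t$ the law of $o_t$ given $\widehat F_t$ is almost surely a function of $\widehat G_t$. The core is \emph{silent} if it has a witness.
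\end{definition}

Equivalently, the laws of $o_t$ given $\widehat F_t$ and given $\widehat G_t$ coincide. This is formula~\eqref{eq:pni}, with the move as the low input and $(B,h)$ as the high input.

Call $\alpha$ \emph{local} if all configurations in its support have the same $X$ and $B$. We then regard $\alpha$ as a distribution on $S$. By \Cref{note:filter}, the chain started from a local $\alpha$ satisfies
\begin{equation}\label{eq:local}
\PP(o_t=o\mid\widehat F_t)=P_\alpha(o\mid F_t).
\end{equation}

\begin{lemma}\label{lem:local}
In a silent core $(\KK,C)$, every $v\in C$ lies in the support of a local witness.
\end{lemma}

\begin{proof}
Start the chain from a witness. By irreducibility, there are $t\ge1$ and a value $\eta$ of $((e,B,h,z,o)_{<t},B_t)$ that has positive probability jointly with $V_t=v$. Let $\alpha$ be the law of $V_t$ given $\eta$. It is local, and $\alpha(v)>0$. Given $\eta$, the remaining run is the chain started from $\alpha$. The law of each later output given the full history depends only on the low history, whose initial part is fixed by $\eta$. Hence $\alpha$ is a witness.
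\end{proof}

We now relate attacks to regions. For $w\in(Z\times O)^*$, let $\overline w\in O^*$ be its projection. Given an attack $(s,\tau,\rho)$, a set $B$ and a strategy $\sigma$, define
\[
B^\sigma_\varepsilon=B,\qquad B^\sigma_{w(z,o)}=B^\sigma_w\cdot(\sigma(w),\tau(\overline w),z,o).
\]

\begin{definition}
An attack $(s,\tau,\rho)$ of length $n$ is \emph{confined to $\KK$ at} the configuration $(X,B,s)$ if there are views $X_u\in\KK$ for $u\in O^{\le n}$, with $X_\varepsilon=X$, such that
\begin{itemize}
\item $e_u=(X_u,\tau(u),(X_{uo})_o)$ is a move for every $u\in O^{<n}$, and
\item $B^\sigma_w\in X_{\overline w}$ for every $\sigma$ in the support of $\rho$ and every $w\in(Z\times O)^{\le n}$.
\end{itemize}
\end{definition}

In this case $\sigma(w)$ is safe for $B^\sigma_w$ under $e_{\overline w}$. So every run of the attack traces a path
\begin{equation}\label{eq:path}
V_t=\bigl(X_{o_{<t}},\,B^\sigma_{(z,o)_{<t}},\,s_t\bigr),\qquad 0\le t\le n,
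\end{equation}
in $\Gamma(\KK)$.

\begin{lemma}\label{lem:silent}
There is a constant $c_0$, depending only on $M$, such that $\flow(A)\le c_0$ whenever $(\KK,C)$ is a silent core and $A$ is confined to $\KK$ at a configuration of $C$.
\end{lemma}

\begin{proof}
Let $A$ have length $n$ and be confined at $v=(X,B,s)\in C$. Take a local witness $\alpha$ with $\alpha(v)>0$. Extend a possible full history $F_t$ of $A$ by the moves $e_{o_{<i}}$ and the sets $B^\sigma_{(z,o)_{<i}}$ for $i\le t$. The result is a full history of the chain that has positive probability from $\alpha$, and its low part is a function of $G_t$. By~\eqref{eq:local}, the distribution $P_\alpha(\cdot\mid F_t)$ on $O$ is therefore a function of $G_t$ along the runs of $A$. Gibbs' inequality gives $\HH(o_t\mid G_t)\le-\EE\log P_\alpha(o_t\mid F_t)$. Hence
\[
\flow(A)\le\sum_{t<n}\EE\log\frac{P_s(o_t\mid F_t)}{P_\alpha(o_t\mid F_t)}
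\le\sum_{t<n}\EE\log\frac{P_s(z_t,o_t\mid F_t)}{P_\alpha(z_t,o_t\mid F_t)}
=\EE\log\frac{W_s(n)}{W_\alpha(n)}\le\log\frac1{\alpha(v)} .
\]
The second inequality holds because passing to marginals does not increase divergence. The last one uses $W_\alpha(n)\ge\alpha(v)W_s(n)$. There are finitely many cores and configurations, so we can fix one witness for each and take the largest bound.
\end{proof}

\subsection{Disintegrating the past}

The next lemma shows that a core without a witness yields a channel of positive rate.

\begin{lemma}\label{lem:loud}
If $M$ has a core that is not silent, then $\Flow_M(n)=\Omega(n)$.
\end{lemma}

\begin{proof}
Consider the stationary version of the chain of this core $(\KK,C)$, indexed by all integers. Let $\widehat G^\infty_t$ and $\widehat F^\infty_t$ be the histories that extend back to $-\infty$, while $\widehat G_t$ and $\widehat F_t$ still start at time $0$. By stationarity, the number
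\[
r=\HH(o_t\mid\widehat G^\infty_t)-\HH(o_t\mid\widehat F^\infty_t)\ge0
\]
does not depend on $t$.

\textbf{The rate is positive.} Suppose that $r=0$. Then, almost surely and for all $t\ge0$, the law of $o_t$ given $\widehat F^\infty_t$ equals its law given $\widehat G^\infty_t$. Disintegrate with respect to the past $\Pi=(e,B,h,z,o)_{<0}$, and let $\alpha_\pi$ be the law of $V_0$ given $\Pi=\pi$. By the Markov property, the future given $\Pi=\pi$ is the chain started from $\alpha_\pi$.

We have $\widehat F^\infty_t=(\Pi,\widehat F_t)$, and there are only countably many finite histories. So the following holds for almost every $\pi$, simultaneously for all full histories that have positive probability from $\alpha_\pi$: the conditional law of the next output is a function of $\pi$ and the low history. For such a fixed $\pi$, the distribution $\alpha_\pi$ is a witness. This is a contradiction, so $r>0$.

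\textbf{An attack from some state.} The Markov property gives
\[
\HH(o_t\mid\widehat F_t,V_0)=\HH(o_t\mid\widehat F^\infty_t,V_0)\le\HH(o_t\mid\widehat F^\infty_t).
\]
Moreover, $\HH(o_t\mid\widehat G_t)\ge\HH(o_t\mid\widehat G^\infty_t)$. Arguing as in~\eqref{eq:reveal} with $J=V_0$, we obtain
\[
\sum_{t<n}\bigl(\HH(o_t\mid\widehat G_t,V_0)-\HH(o_t\mid\widehat F_t,V_0)\bigr)\ge nr-\log|C| .
\]
Fix a value $(X,B,s)$ of $V_0$ for which the sum is at least this large. As in \Cref{note:low}, we can also fix Low's random choices without decreasing the sum. The moves are then functions of the low outputs, so $\widehat G_t$ and $G_t$ determine each other. By \Cref{note:filter}, replacing $\widehat F_t$ by $F_t$ does not change the second entropy. Drawing High's random choices in advance, we obtain an attack $A$ of length $n$ from $s$ with $\flow(A)\ge nr-\log|C|$.

\textbf{An attack from the initial state.} Some fixed input sequence of length $b<|S|$ leads from $s_{\mathrm{in}}$ to $s$ with probability at least $\lambda^{|S|}$. The agents supply it and then follow the strategies of $A$. Apply \Cref{lem:restart} with $J=s_b$. The residual attack is $A$ whenever $s_b=s$, and all flows are nonnegative. Hence
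\[
\Flow_M(n+|S|)\ge\lambda^{|S|}(nr-\log|C|)-\log|S| .\qedhere
\]
\end{proof}

\section{The Gap and Its Complexity}

\subsection{Proof of the gap theorem}

For a region $\KK$, let $\Flow_\KK(n)$ be the supremum of the flows of all attacks of length $n$ that are confined to $\KK$ at some configuration. It is $0$ if there are none. Let $N$ be the total number of configurations.

\begin{lemma}\label{lem:recurrence}
Suppose that all cores are silent. For every region $\KK$ with $|\KK|\ge2$ and all $1\le m\le n$,
\[
\Flow_\KK(n)\le\frac nm\Bigl(\log(2N)+c_0+\max_{\KK'\subsetneq\KK}\Flow_{\KK'}(m)\Bigr)+\bigl(N\lambda^{-m}+1\bigr)\,m\log|O| ,
\]
where the maximum ranges over regions.
\end{lemma}

\begin{proof}
Let $A$ be confined to $\KK$, with views $X_u$ and path $(V_t)$ as in~\eqref{eq:path}. Divide time into $\lfloor n/m\rfloor$ windows of $m$ steps. The remaining steps contribute at most $m\log|O|$.

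\textbf{Settled windows.} Consider the window that starts at time $b$, and the situation $\xi$ at that time. Call the window \emph{settled} if, with probability one given $\xi$, the vertices $V_b,\dots,V_{b+m}$ lie in the same strongly connected component of $\Gamma(\KK)$. This is a property of $\xi$.

Given $\xi$, both strategies are deterministic, so every possible continuation for $m$ steps has probability at least $\lambda^m$. In an unsettled window, the path thus changes its strongly connected component with conditional probability at least $\lambda^m$. A path makes fewer than $N$ such changes. Hence the expected number of unsettled windows is at most $N\lambda^{-m}$.

\textbf{Restarting.} Apply \Cref{lem:restart} to each window, where $J$ consists of $V_b$ and one bit that says whether the window is settled. This costs at most $\log(2N)$ per window. The residual attack of an unsettled window has flow at most $m\log|O|$. It remains to bound $\flow(A_{u,j})$ when $j$ records a settled window and a vertex $v=(X,B,s)$. Since $m\ge1$, the strongly connected component $C$ of $v$ contains an edge. We distinguish two cases.

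\textbf{Case $\KK^C=\KK$.} Then $(\KK,C)$ is a core. The views $X_{uu'}$, for $u'\in O^{\le m}$, show that $A_{u,j}$ is confined to $\KK$ at $v$. By \Cref{lem:silent}, its flow is at most $c_0$.

\textbf{Case $\KK^C\subsetneq\KK$.} We show that $A_{u,j}$ is confined to $\KK^C$, which bounds its flow by $\Flow_{\KK^C}(m)$. For a high strategy $\sigma'$ in the support of $A_{u,j}$ and a word $w'\in(Z\times O)^{\le m}$, let $D^{\sigma'}_{w'}$ be the set of states obtained from $\{s\}$ along $w'$ in the residual attack. Let $Y_{u'}$ be the view that consists of all subsets of the sets $D^{\sigma'}_{w'}$ with $\overline{w'}=u'$. For $|u'|<m$, the tuple $(Y_{u'},\tau(uu'),(Y_{u'o})_o)$ is a move, because $\sigma'(w')$ is safe for every subset of $D^{\sigma'}_{w'}$. So it suffices to prove $Y_{u'}\subseteq(X_{uu'})^C$. The attack is then confined to $\KK^C$ at $(Y_\varepsilon,\{s\},s)$.

Each $\sigma'$ arises from a situation $\xi=(\sigma,w,s)$ that has positive probability, satisfies $\overline w=u$, and has $J=j$. Let $\overline{w'}=u'$ and $s'\in D^{\sigma'}_{w'}$. Given $\xi$, the run produces $w'$ and arrives in $s'$ with positive probability. Since the window is settled,
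\[
\bigl(X_{uu'},\,B^\sigma_{ww'},\,s'\bigr)\in C ,
\]
where $B^\sigma_{ww'}$ is the set from~\eqref{eq:path}. This set does not depend on $s'$. Hence $D^{\sigma'}_{w'}\in(X_{uu'})^C$, as required.
\end{proof}

\begin{proof}[Proof of \Cref{thm:gap}]
If some core is not silent, \Cref{lem:loud} applies. Assume that all cores are silent. We prove $\Flow_\KK(n)=O(n/\log^{(|\KK|)}n)$ by induction on $|\KK|$.

\textbf{Base case.} If $|\KK|=1$, the only view is $\{\emptyset\}$. It has no configurations, so $\Flow_\KK=0$.

\textbf{Induction step.} For large $n$, apply \Cref{lem:recurrence} with $m=\lfloor\log n/(2\log(1/\lambda))\rfloor$. Then $\lambda^{-m}\le\sqrt n$ and $m=\Theta(\log n)$. The induction hypothesis gives
\[
\frac{\Flow_\KK(n)}n=O\Bigl(\frac1m+\frac1{\log^{(|\KK|-1)}m}+\frac{m}{\sqrt n}\Bigr)=O\Bigl(\frac1{\log^{(|\KK|)}n}\Bigr).
\]

Finally, every attack is confined to the region of all views: take $X_u=2^S$ for all $u$. This region has at most $2^{2^{|S|}}$ elements.
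\end{proof}

\subsection{Algorithm}

There are too many regions to enumerate in doubly exponential time. We show that it is enough to test one core per configuration.

\begin{lemma}\label{lem:alg}
For a rational system $M$, one can decide in doubly exponential time whether all cores are silent.
\end{lemma}

\begin{proof}
The numbers of views, moves and configurations are at most doubly exponential.

\textbf{Finding cores.} For each configuration $v$, let $\KK_0$ be the region of all views. If $v$ lies in a component $C_i$ of $\Gamma(\KK_i)$, put $\KK_{i+1}=\KK_i^{C_i}$. Otherwise discard $v$. The regions decrease. Unless $v$ is discarded, we reach a core $(\KK_v,C_v)$ in doubly exponential time.

Suppose that all cores found in this way are silent. Let $(\KK,C)$ be any core, and let $v=(X,B,s)$ be a maximal vertex of $\Gamma(\KK)$. If $\KK\subseteq\KK_i$, then $\Gamma(\KK)$ is a subgraph of $\Gamma(\KK_i)$. So $C_i$ exists and contains $C$, and $\KK=\KK^C\subseteq\KK_{i+1}$. By induction, $\KK\subseteq\KK_v$ and $C\subseteq C_v$.

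By \Cref{lem:local}, the core $(\KK_v,C_v)$ has a local witness $\alpha$ with $\alpha(v)>0$. Its support consists of maximal vertices of $\Gamma(\KK)$ and therefore lies in $C$. Every history from $\alpha$ in the chain of $(\KK,C)$ is also possible in the chain of $(\KK_v,C_v)$. By~\eqref{eq:local}, the next output has the same law in both. Hence $(\KK,C)$ is silent.

\textbf{Testing a core.} A step of the chain emits a letter $x=(e,B,h,z,o)$ with low part $\overline x=(e,o)$. Let $T_x(v,v')$ be the probability that a step from $v$ emits $x$ and leads to $v'$. Define $U_{\overline x}$ in the same way for low parts, and extend both to words by multiplication. For a tuple $(e,B,h,o)$, let the column vectors $p$, $p'$, $q$ and $q'$ give the probabilities that the next step emits $(e,B,h)$, $(e,B,h,o)$, $e$ and $(e,o)$, respectively. Clearing denominators, a distribution $\alpha$ is a witness iff
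\[
(\alpha\otimes\alpha)\,(T_w\otimes U_{\overline w})\,(p'\otimes q-p\otimes q')=0
\]
for all words $w$ and all such tuples. For impossible histories the equation holds trivially.

As in~\cite[Section~5]{CF}, this infinite system reduces to a finite one. Compute a basis of the least subspace that contains all vectors $p'\otimes q-p\otimes q'$ and is invariant under all matrices $T_x\otimes U_{\overline x}$. This takes time polynomial in the size of the chain and yields at most $|C|^2$ quadratic equations in $\alpha$.

By \Cref{lem:local}, we may fix any pair $(X,B)$ that occurs in $C$ and look for a local witness there. This leaves at most $|S|$ unknowns, which must be nonnegative and sum to one. Feasibility of $\ell$ quadratic equations and inequalities in $d$ real unknowns is decidable in time $(2\ell)^{O(d)}$ times a polynomial in the bit size of the coefficients~\cite{Renegar}. The total time is doubly exponential.
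\end{proof}

\subsection{Hardness and the classification}

\begin{lemma}\label{lem:hard}
It is $2\text{-}\mathrm{EXPTIME}$-hard to separate rational systems with bounded flow from those with $\Flow_M(n)\ge n/2$ for all $n$.
\end{lemma}

\begin{proof}
Since $2\text{-}\mathrm{EXPTIME}=\mathrm{AEXPSPACE}$~\cite{CKS}, we reduce from acceptance by a fixed alternating Turing machine. On the given input it uses $2^p$ cells, with $p$ polynomial in the input length. We assume that all computation paths halt, that halting configurations repeat forever, and that existential and universal steps alternate, each being determined by one choice bit. In the usual encoding of machine configurations, the next symbol in a cell is determined by the choice bit and the current symbols in that cell and its neighbors.

\textbf{A safety game.} We build a system with an absorbing state $\mathsf{dead}$ whose outputs are constant. The system secretly draws $j\in\{1,\dots,p\}$. It then sends High a random $p$-bit address $i$, one bit at a time, and stores only $j$ and $i_j$.

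Next, Low writes machine configurations cell by cell. A cell consists of a $p$-bit address followed by a symbol, and the all-ones address ends a configuration. Each configuration is followed by a choice bit. Low supplies it in existential steps. In universal steps it is a fair coin, announced as the low output. All other low outputs are constant. While a symbol is written, High may \emph{mark} its cell. The system moves to $\mathsf{dead}$ if this format or one of the following conditions is violated:
\begin{enumerate}
\item Bit $j$ of the first address is $0$. Bit $j$ of each later address equals bit $j$ of the successor of the previous address modulo $2^p$.
\item The first configuration is the initial one, and the rejecting state never appears.
\item Exactly one cell per configuration is marked, and bit $j$ of its address is $i_j$.
\item In each configuration after the first, the marked symbol follows correctly from the last choice bit and the three symbols centered at the previous mark.
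\end{enumerate}
These checks need only polynomially many states.

If the machine accepts, the agents avoid $\mathsf{dead}$ surely: Low follows a winning strategy, and High marks cell $i$. Conversely, suppose that deterministic strategies avoid $\mathsf{dead}$ on every run. Their inputs do not depend on $j$, so the checks hold for every $j$. Thus the addresses are correct and High always marks cell $i$. Low's inputs do not depend on $i$, so every cell is updated correctly. Low's strategy then shows that the machine accepts.

\textbf{Adding a channel.} Give High an additional input bit. In every state other than $\mathsf{dead}$, with probability $\frac12$ the step is replaced by a \emph{restart}. A restart leads to the initial state, and its low output announces the restart together with High's current bit. Let $M$ be the resulting system.

\textbf{Correctness.} If the machine accepts, the agents play safely after every restart, and High supplies fresh uniform bits. Each step contributes at least $\frac12$ to the flow.

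Suppose that the machine rejects. By K\"onig's lemma, there is $D$ such that every pair of deterministic strategies in the safety game has a run that reaches $\mathsf{dead}$ within $D$ steps. Consider any attack on $M$ and any situation outside $\mathsf{dead}$. With probability at least $\lambda^{D+1}$, the next step is a restart and is followed by such a run. So $o_t$ equals the constant output of $\mathsf{dead}$ except with probability exponentially small in $t$, uniformly over attacks. Hence $\flow(A)\le\sum_t\HH(o_t)$ is bounded independently of $A$.
\end{proof}

\begin{proof}[Proof of \Cref{thm:class}]
\textbf{Case 1.} Since $\Flow_M$ is nondecreasing, it is $O(f)$ iff it vanishes identically. By \Cref{note:filter,note:low}, this holds iff the Markov chain obtained by supplying uniformly random inputs satisfies~\eqref{eq:pni}. The linear-algebraic test of~\cite{CF}, recalled in the proof of \Cref{lem:alg}, decides this in polynomial time for the given initial state.

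\textbf{Case 2.} A bounded flow is $O(f)$, while a flow that is $\Omega(n/\log^{(k)}n)$ is not. Undecidability follows from \Cref{cor:undec}.

\textbf{Case 3.} By \Cref{thm:gap}, we have $\Flow_M=O(f)$ iff all cores are silent. \Cref{lem:alg} gives the upper bound. \Cref{lem:hard} gives the lower bound, as $2\text{-}\mathrm{EXPTIME}$ is closed under complement.

\textbf{Case 4.} Every system satisfies $\Flow_M(n)\le n\log|O|$.
\end{proof}

\section{Conclusion}

For finite systems in which High observes the low channel, Gray's information flow is either linear or smaller than linear by at least an iterated logarithm, and every finite number of logarithms occurs. Sublinear flow is equivalent to exact probabilistic non-interference in every core, from a suitable initial distribution. For rational systems, the nontrivial decidable requirements of the form $\Flow_M=O(f)$ therefore define exactly two properties: zero flow and zero capacity.

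Two questions remain open. For systems with $d$ states, the number of logarithms needed in the worst case lies between $\lfloor d/2\rfloor-1$ and $2^{2^d}$, and we do not know its order of growth. Our results also do not cover agents with incomparable observations, since the attack in \Cref{lem:loud} requires High to follow Low's view.

\end{document}
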